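# Sketching Errors Escape Saddle Points: Second-Order Convergence and $\tilde O(\epsilon^{-3/2})$ Complexity for Inexact Line-Search SQP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study line-search sequential quadratic programming (SQP) for equality-constrained problems when each Newton system is solved by iterative randomized sketching. Hong, Na and Kolar proved that such a method drives the KKT residual to zero almost surely and has a linear local rate. We show that, with Gaussian sketches and a suitable Hessian shift and tolerance, the solver's own error carries the iterates away from saddle points. From every nonstationary starting point, almost surely all limit points are second-order stationary. With high probability, an $(\epsilon,\sqrt\epsilon)$-second-order point is reached in $O(\epsilon^{-3/2}\log^4(N/\epsilon))$ iterations, where $N$ is the size of the Newton system. The best previous bound for line-search SQP is $O(\epsilon^{-2})$, for first-order points. The method uses no negative curvature direction, cubic subproblem or added noise, and its local rate is quadratic. With exact solves, the same method can need $\Omega(\epsilon^{-2})$ iterations to reach a first-order point and may never reach a second-order point.

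## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth and possibly nonconvex, with $1\le m<n$. Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t. } c(x)=0. \tag{1.1}$$

A line-search SQP method convexifies the Hessian of the Lagrangian $\mathcal L=f+\lambda^Tc$, solves the resulting Newton system, and backtracks on a merit function. Byrd, Curtis and Nocedal [2] showed that the system may be solved inexactly. Hong, Na and Kolar [14] solve it by iterative randomized sketching [11] and use the exact augmented Lagrangian [8]

$$\mathcal L_\eta(x,\lambda)=\mathcal L(x,\lambda)+\frac{\eta_1}{2}\|c(x)\|^2+\frac{\eta_2}{2}\|\nabla_x\mathcal L(x,\lambda)\|^2 . \tag{1.2}$$

They prove that the KKT residual vanishes almost surely. They also prove a linear rate, provided that the iterates converge, third derivatives exist, and the Hessian modification vanishes. The extended version [15] obtains superlinear rates from decreasing tolerances.

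This theory has three limitations. First, the limit may be a saddle point. Second, it gives no bound on the number of iterations. The best bound known for line-search SQP is $O(\epsilon^{-2})$ for a KKT residual of $\epsilon$, with exact solves [4] and recently with inexact ones [19]. The exponent $3/2$ has been reached by trust-funnel and cubic methods [5, 9], and second-order guarantees by cubic subproblems or eigenvector steps [9, 12]. Third, the sketching error is treated only as a loss, so the analysis can at best recover the guarantees of exact SQP.

We keep the solver, merit function, penalty updates and line search of [14], and change the Hessian shift and the acceptance test. We prove three results.

1. Almost surely, every limit point is second-order stationary. With high probability, an approximate second-order point is found in $\tilde O(\epsilon^{-3/2})$ iterations (Theorem 1). The exponent $3/2$ is the optimal one even for unconstrained problems with Lipschitz Hessians [3].
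2. The local rate is quadratic, without the three provisos of [14] (Theorem 2). If every saddle is strict and every minimizer is nondegenerate, bounded iterates almost surely converge quadratically to a local minimizer (Corollary 3).
3. Theorem 1 fails for exact solves and for Kaczmarz sketches (Proposition 4). The Gaussian sketching error is therefore what improves the exponent from $2$ to $3/2$.

To our knowledge, this is the first bound below $\epsilon^{-2}$, and the first second-order guarantee, for an SQP method that only searches along approximate solutions of a convexified Newton system. Our bound exceeds that of the cubic method [9] by a logarithmic factor.

Several ingredients have precedents. Shifts built from the least eigenvalue and the gradient norm appear in [20]. Square-root regularization is studied in [10, 17], and [13] combines it with negative curvature steps to obtain $\tilde O(\epsilon^{-3/2})$ without constraints. The quadratic rate is the classical one for inexact Newton methods [7]. Convexified Newton steps amplify injected noise near a saddle [18], and the sampling noise of stochastic gradients can replace injected noise [6]. We take from [16] the idea of comparing two trajectories to show that the trapped points form a thin set.

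The new difficulty is that the sketching error is biased, depends on the iterate, and is observed at a stopping time. Later errors could therefore cancel earlier ones. Lemmas 9, 10 and 12 show that this is unlikely.

## 2. Method

Norms are Euclidean or spectral, and $\vee,\wedge$ denote maximum and minimum. Write $z=(x,\lambda)$, $N=n+m$, $g=\nabla_x\mathcal L$, $F=\nabla\mathcal L=(g,c)$ and $H=\nabla_x^2\mathcal L$. Let $G$ be the Jacobian of $c$, let the columns of $Z$ be an orthonormal basis of its null space, and set

$$\sigma(z)=\lambda_{\min}(Z^THZ).$$

A point is *second-order stationary* if $F=0$ and $\sigma\ge0$. A subscript $k$ denotes evaluation at the iterate $z_k$.

At iteration $k$ we shift the Hessian as follows:

$$\xi_k=|\sigma_k|\vee\|F_k\|^{1/2},\qquad \tau_k=\xi_k-\sigma_k,\qquad B_k=H_k+\tau_kI. \tag{2.1}$$

Then $\lambda_{\min}(Z_k^TB_kZ_k)=\xi_k$ and $0\le\tau_k\le2\xi_k$. With $E=\mathrm{diag}(I_n,0)$, the Newton system is

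$$\Gamma_k\Delta z_k=-F_k,\qquad \Gamma_k=\begin{pmatrix}B_k&G_k^T\\G_k&0\end{pmatrix}=\nabla^2\mathcal L_k+\tau_kE. \tag{2.2}$$

The solver starts at $d_{k,0}=0$, draws sketch vectors $s_{k,j}\in\mathbb R^N$, and iterates

$$d_{k,j+1}=d_{k,j}-\frac{s_{k,j}^Tr_{k,j}}{\|\Gamma_ks_{k,j}\|^2}\,\Gamma_ks_{k,j},\qquad r_{k,j}=\Gamma_kd_{k,j}+F_k. \tag{2.3}$$

The residual is tested after every second sketch. We write $d_k,r_k$ for the current direction and residual, and fix an exponent $q\ge4$ and $\beta\in(0,1/2)$.

**Step Acceptance Condition.** The direction $d_k$ is accepted with parameters $(\eta_{1,k},\eta_{2,k},\delta_k)$ when

$$\|r_k\|\le\theta_k\|F_k\|,\qquad\theta_k=\delta_k\wedge(\|F_k\|/N)^q, \tag{2.4}$$

and

$$D_k:=\nabla\mathcal L_{\eta_k}(z_k)^Td_k\le-\frac{\eta_{2,k}}2\|F_k\|^2,\qquad \eta_{2,k}\tau_k\le\frac12-\beta. \tag{2.5}$$

The solver runs until (2.4) holds. If (2.5) fails, we apply the update of [14], with a fixed $\nu>1$,

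$$\eta_{1,k}\leftarrow\nu^2\eta_{1,k},\qquad\eta_{2,k}\leftarrow\eta_{2,k}/\nu,\qquad\delta_k\leftarrow\delta_k/\nu^4, \tag{2.6}$$

and return to (2.4) with the current direction. After acceptance, $z_{k+1}=z_k+\alpha_kd_k$, where $\alpha_k$ is the largest element of $\{1,\frac12,\frac14,\dots\}$ with

$$\mathcal L_{\eta_k}(z_k+\alpha_kd_k)\le\mathcal L_{\eta_k}(z_k)+\beta\alpha_kD_k. \tag{2.7}$$

Appendix C collects these steps as Algorithm 1.

## 3. Convergence Analysis

We make two assumptions.

**Assumption 1** *The functions $f$ and $c$ are twice continuously differentiable. There are a deterministic closed set $\mathcal Z$ containing all iterates and a constant $\Upsilon\ge1$ with the following property. On every ball of radius $1/\Upsilon$ centered in $\mathcal Z$, the Jacobian has full row rank, $\nabla^2\mathcal L$ is $\Upsilon$-Lipschitz, and $|\mathcal L|$, $\|F\|$, $\|\nabla^2\mathcal L\|$ and $\|G^\dagger\|$ are at most $\Upsilon$.*

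**Assumption 2** *The sketches $s_{k,j}$ are independent standard Gaussian vectors.*

Assumption 1 holds if the Hessians are locally Lipschitz and the primal-dual iterates stay in a compact set on which $G$ has full row rank. This is the setting of [15]; as there, boundedness of the multipliers is part of the assumption. Assumption 2 is the Gaussian vector sketch used in [14].

Throughout, $C$ denotes a positive constant that may change between occurrences. It and the named constants depend only on $\Upsilon$ and the inputs $(\eta_{1,0},\eta_{2,0},\delta_0,\beta,\nu,q)$. In particular, they do not depend on $N$, $k$ or $\epsilon$.

Lemmas 5–7 show that the penalty parameters and stepsizes stay under control even when $\xi_k\to0$. Lemmas 8–10 concern the solver: it terminates, its error avoids thin sets, and its errors on nearby systems can be coupled. Lemmas 11 and 12 turn these facts into escape from saddle points. The lemmas are stated in Appendix A. Define

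$$T_\epsilon=\inf\{k:\ \|F_k\|\le\epsilon\ \text{ and }\ \sigma_k\ge-\sqrt\epsilon\}.$$

**Theorem 1 (Global second-order convergence)** *There is an absolute constant $q_0$ such that the following holds. Let Assumptions 1 and 2 hold, $q\ge q_0$, and $F_0\ne0$.*

*(a) Almost surely, $\|F_k\|\to0$ and $\liminf_k\sigma_k\ge0$.*

*(b) There is a constant $\epsilon_0>0$ such that, for every $0<\epsilon\le\epsilon_0\wedge\|F_0\|$,*

$$\mathbb P\Big(T_\epsilon\le C\epsilon^{-3/2}\log^4(N/\epsilon)\Big)\ge1-\epsilon .$$

Part (a) allows degenerate and nonisolated saddle points, and it does not require the iterates to converge. The stepsizes are bounded below, so part (b) also bounds the number of function and derivative evaluations.

Part (b) does not count arithmetic operations. By Lemma 8, iteration $k$ uses $O(N\xi_k^{-2})$ sketches in expectation, up to a logarithmic factor proportional to $q$. The constant $q_0$ from our proof is large, and we assume exact arithmetic. The shift uses the eigenvalue $\sigma_k$, whereas [14] tests $Z_k^TH_kZ_k$ for definiteness and computes several other spectral quantities.

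**Theorem 2 (Local quadratic convergence)** *Let Assumptions 1 and 2 hold. Almost surely, if $\{z_k\}$ has a limit point $z^\star$ with $\sigma(z^\star)>0$, then $z_k\to z^\star$, and for all large $k$ we have $B_k=H_k$, $\alpha_k=1$ and*

$$\|z_{k+1}-z^\star\|\le\frac{C}{\sigma(z^\star)}\|z_k-z^\star\|^2 .$$

The hypotheses of the local theorem in [14] imply $\sigma(z^\star)>0$. Theorem 2 and the conclusion $\|F_k\|\to0$ use only the termination of the solver, so they hold for every sketch distribution allowed in [14].

**Corollary 3** *In the setting of Theorem 1, suppose that $\mathcal Z$ is compact and that $\sigma\ne0$ at every KKT point in $\mathcal Z$. Then, almost surely, $z_k$ converges Q-quadratically to a KKT point whose primal part is a strict local minimizer of (1.1).*

All proofs are in Appendix B.

## 4. Example

We compare three solvers analytically. For $0<\epsilon\le1/4$, consider

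$$\min_{x\in\mathbb R^3}\ \sin(4\epsilon x_1)+\cos x_2\qquad\text{s.t. }x_3=0,\qquad z_0=0. \tag{4.1}$$

**Proposition 4** *On (4.1), Assumption 1 holds with an absolute constant $\Upsilon$ for any solver satisfying (2.4). If Algorithm 1 uses exact solves or randomized Kaczmarz, then $\|F_k\|>\epsilon$ for all $k\le1/(16\epsilon^2)$, and $\sigma_k=-1$ for all $k$.*

Here $\|F_0\|=4\epsilon$. For small $\epsilon$, Theorem 1 therefore shows that Gaussian sketches give $T_\epsilon=O(\epsilon^{-3/2}\log^4(1/\epsilon))$ on the same problems, with probability at least $1-\epsilon$. The example also shows that Theorem 1 cannot hold under the sketch assumption of [14] alone, since that assumption admits Kaczmarz sketches.

## References

[1] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.*, 7, 1973.

[2] R. H. Byrd, F. E. Curtis, and J. Nocedal. An inexact SQP method for equality constrained optimization. *SIAM J. Optim.*, 19, 2008.

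[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

[4] F. E. Curtis, M. J. O'Neill, and D. P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. *Math. Program.*, 205, 2024.

[5] F. E. Curtis, D. P. Robinson, and M. Samadi. Complexity analysis of a trust funnel algorithm for equality constrained optimization. *SIAM J. Optim.*, 28, 2018.

[6] H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann. Escaping saddles with stochastic gradients. *ICML*, 2018.

[7] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.*, 19, 1982.

[8] G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.*, 17, 1979.

[9] N. Dimou and M. J. O'Neill. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.

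[10] N. Doikov and Yu. Nesterov. Gradient regularization of Newton method with Bregman distances. *Math. Program.*, 204, 2024.

[11] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 36, 2015.

[12] F. Goyens, A. Eftekhari, and N. Boumal. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. *J. Optim. Theory Appl.*, 201, 2024.

[13] S. Gratton, S. Jerad, and Ph. L. Toint. Yet another fast variant of Newton's method for nonconvex optimization. *IMA J. Numer. Anal.*, 45, 2025.

[14] I. Hong, S. Na, and M. Kolar. Adaptive inexact sequential quadratic programming via iterative randomized sketching. *OPT2022 Workshop on Optimization for Machine Learning*, 2022.

[15] I. Hong, S. Na, M. W. Mahoney, and M. Kolar. Constrained optimization via exact augmented Lagrangian and randomized iterative sketching. *ICML*, 2023. arXiv:2305.18379.

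[16] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[17] K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM J. Optim.*, 33, 2023.

[18] S. Paternain, A. Mokhtari, and A. Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. *SIAM J. Optim.*, 29, 2019.

[19] O. Smee and F. Roosta. Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683, 2026.

[20] K. Ueda and N. Yamashita. Convergence properties of the regularized Newton method for the unconstrained nonconvex optimization. *Appl. Math. Optim.*, 62, 2010.

## Appendix A. Statements of Lemmas

Assumptions 1 and 2 are in force. Let $\mathbb P_k$ denote probability conditional on the history up to the computation of $z_k$, and put

$$W_k=\xi_k\|d_k\|^2+\|F_k\|^2 .$$

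**Lemma 5 (Newton matrix and direction)** *On each ball in Assumption 1, $\sigma$ is $C$-Lipschitz, and $\|(\nabla^2\mathcal L+\tau E)^{-1}\|\le C/(\sigma+\tau)$ whenever $0\le\tau\le2\Upsilon$ and $\sigma+\tau>0$. If (2.4) holds, then*

$$\|d_k-\Delta z_k\|\le C\theta_k^{7/8}\|F_k\|,\qquad \frac{\|F_k\|}{C}\le\|d_k\|\le\frac{C\|F_k\|}{\xi_k}\le C\|F_k\|^{1/2}\le C\xi_k .$$

**Lemma 6 (Descent and stability of parameters)** *The update (2.6) is executed at most $C$ times in total. In particular, $\delta_k\ge\delta_{\min}$ for a constant $\delta_{\min}>0$. Every accepted direction satisfies $W_k\le C|D_k|$.*

**Lemma 7 (Stepsizes)** *We have $\alpha_k\ge1/C$ and $\sum_kW_k\le C$. There is a constant $\gamma_0>0$ such that $\|d_k\|\le\gamma_0\xi_k$ implies*

$$\alpha_k=1\qquad\text{and}\qquad\|F_{k+1}\|\le\tfrac14\|F_k\|+\tau_k\|d_k\|. \tag{A.1}$$

The next three lemmas concern the solver alone. For $K\ge N$, a *$K$-system* is a triple $(\Gamma,b,\theta)$ with $\Gamma$ symmetric, $\|\Gamma\|\vee\|\Gamma^{-1}\|\le K$, $b\ne0$ and $\theta\in(0,1)$. When (2.3) is applied to $\Gamma d=-b$, the errors $e_j=d_j+\Gamma^{-1}b$ satisfy

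$$e_0=\Gamma^{-1}b,\qquad e_{j}=e_{j-1}-\frac{a_j^Te_{j-1}}{\|a_j\|^2}a_j,\qquad a_j\overset{\rm iid}\sim\mathcal N(0,\Gamma^2).$$

These are orthogonal projections, so $\|e_j\|$ is nonincreasing. Let $J$ be the first even $j$ with $\|\Gamma e_j\|\le\theta\|b\|$, and call $e_J$ the *final error*. Call a Borel set *$h$-thin* if, for some direction, every line in that direction meets it in a set of length at most $h$.

**Lemma 8 (Length of the inner loop)** *With $\kappa=\|\Gamma\|\|\Gamma^{-1}\|$, we have $\mathbb EJ\le3N\kappa^2\log(2\kappa/\theta)$.*

In the remaining lemmas, $p\ge1$ is a sufficiently large absolute constant. We set $q_0=16p(p+4)$.

**Lemma 9 (The error avoids thin sets)** *For a $K$-system and an $h$-thin set $\mathcal B$,*

$$\mathbb P\big(e_j\in\mathcal B\text{ for some even }j\in[2,J]\big)\le K^p\log(2/\theta)\Big(\frac{h}{\theta\|b\|}\Big)^{1/p}.$$

**Lemma 10 (Coupling of final errors)** *Let two $K$-systems satisfy $\|\Gamma-\Gamma'\|\le\rho$, $\|b-b'\|\le\rho\|b\|$ and $|\theta-\theta'|\le\rho\theta$. Their final errors $e,e'$ can be coupled so that*

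$$\mathbb P\big(\|e-e'\|>K^p\rho\theta\|b\|\big)\le K^p\log(2/\theta)\,\rho^{1/p}.$$

**Lemma 11 (The KKT residual does not collapse)** *If $F_k\ne0$, then $\mathbb P_k(\|F_{k+1}\|\le t)\le(CN/\|F_k\|)^Ct^{1/p}$ for all $t>0$.*

**Lemma 12 (Escape)** *Let $q\ge q_0$. There are constants $\gamma_1,\omega_0\in(0,1)$ and $C_1$ with the following property. Suppose that $\omega\in(0,\omega_0]$ and an integer $M\ge1$ are determined by the history up to $z_k$, and that*

$$\sigma_k\le-\omega,\qquad0<\|F_k\|\le\frac{\gamma_1\sigma_k^2}{M},\qquad C_1\log\frac{N}{\omega\|F_k\|}\le M\le\frac N\omega .$$

*Then, with $\mathbb P_k$-probability at least $1-(\omega/N)^4$, some $j\in[k,k+M]$ satisfies*

$$\|F_j\|>\omega\qquad\text{or}\qquad\|z_j-z_k\|>\gamma_1|\sigma_k|/M .$$

## Appendix B. Proofs of Lemmas and Theorems

We use the Brudnyi–Ganzburg inequality [1]. If $V\subset\mathbb R^l$ is a convex body, $U\subset V$ has positive measure, and $P$ is a polynomial of degree at most $D$, then

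$$\sup_V|P|\le\big(4l|V|/|U|\big)^D\sup_U|P| .$$

We need the following consequence. Let $P\neq0$ be a polynomial of degree $D$ in one or two vectors of $\mathbb R^N$, homogeneous in each. Let $\hat s$ consist of independent uniform unit vectors. Then

$$\mathbb P\big(|P(\hat s)|\le t\max|P|\big)\le8Nt^{1/D}, \tag{B.1}$$

where the maximum is over unit vectors. To see this, take $V$ to be the unit ball or a product of two unit balls, and note that shrinking the vectors can only decrease $|P|$.

The index $k$ is omitted in B.1–B.3.

### B.1. Proof of Lemma 5

The projector $\Pi=I-G^\dagger G$ is $C$-Lipschitz on the ball, and $\sigma=\lambda_{\min}(\Pi H\Pi+\Upsilon(I-\Pi))$. Hence $\sigma$ is $C$-Lipschitz.

With $B=H+\tau I$, the system $(\nabla^2\mathcal L+\tau E)(y_1,y_2)=(b_1,b_2)$ is solved by

$$y_1=G^\dagger b_2+Z(Z^TBZ)^{-1}Z^T(b_1-BG^\dagger b_2),\qquad y_2=(G^\dagger)^T(b_1-By_1). \tag{B.2}$$

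Since $\|B\|\le3\Upsilon$ and $\sigma+\tau\le3\Upsilon$, this gives the bound on the inverse.

We have $\xi\le\Upsilon$ and $\theta\le(1\wedge\|F\|)^4$, so $\theta^{1/8}\le\xi$. Therefore

$$\|d-\Delta z\|=\|\Gamma^{-1}r\|\le C\theta\|F\|/\xi\le C\theta^{7/8}\|F\|.$$

The other bounds follow from $\Gamma d=r-F$, $\|r\|\le\delta_0\|F\|$ with $\delta_0<1$, and $\|F\|^{1/2}\le\xi$. ∎

### B.2. Proof of Lemma 6

Write $\Delta z=(\Delta x,\Delta\lambda)$ and $\Delta x=u+v$, where $Gu=0$ and $v=-G^\dagger c$. The Newton system gives

$$g^Tu=-u^TB(u+v),\qquad c^T\Delta\lambda=v^T\big(g+B(u+v)\big),\qquad H\Delta x+G^T\Delta\lambda=-g-\tau\Delta x .$$

In the directional derivative the terms $u^TBv$ cancel, leaving

$$\nabla\mathcal L_\eta^T\Delta z=-u^TBu+v^TBv+2g^Tv-\eta_1\|c\|^2-\eta_2\|g\|^2-\eta_2\tau g^T(u+v).$$

This cancellation is why the penalty parameters need not depend on $\xi$.

We have $u^TBu\ge\xi\|u\|^2$, $\|v\|\le\Upsilon\|c\|$ and $\eta_2\le\eta_{2,0}$. Young's inequality gives

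$$\eta_2\tau|g^Tu|\le\frac\xi2\|u\|^2+2\eta_2^2\xi\|g\|^2,\qquad v^TBv+(2+\eta_2\tau)|g^Tv|\le\frac{\eta_2}8\|g\|^2+\frac C{\eta_2}\|c\|^2 .$$

Also $\|\nabla\mathcal L_\eta\|\le C\eta_1\|F\|$. By Lemma 5, every $d$ satisfying (2.4) therefore has

$$D\le-\frac\xi2\|u\|^2-\Big(\eta_1-\frac C{\eta_2}\Big)\|c\|^2-\Big(\frac78-C\eta_2\Big)\eta_2\|g\|^2+C\eta_1\delta^{7/8}\|F\|^2. \tag{B.3}$$

After $i$ updates, the quantities $\eta_1\eta_2$, $\eta_2$ and $\eta_1\delta^{7/8}/\eta_2$ equal their initial values times $\nu^i$, $\nu^{-i}$ and $\nu^{-i/2}$. Once $i\ge C$, both parts of (2.5) hold and no further update occurs.

The parameters are thus bounded above and away from zero, and (B.3) gives $D\le-\xi\|u\|^2/2+C\|F\|^2$. For an accepted direction, (2.5) gives $\|F\|^2\le C|D|$. Hence $\xi\|u\|^2\le C|D|$ as well. Finally, (B.2) and Lemma 5 give $\|d\|\le C(\|u\|+\|F\|)$, so $W\le C|D|$. ∎

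### B.3. Proof of Lemma 7

Let $\Lambda=\mathrm{diag}(\eta_2I_n,\eta_1I_m)$, so that $\mathcal L_\eta=\mathcal L+\frac12F^T\Lambda F$. Let $\alpha\in(0,1]$ satisfy $\alpha\|d\|\le1/\Upsilon$. Expand $\mathcal L$ to second order and $F$ to first order. Since $\|F\|\le C\|d\|\le C$,

$$\mathcal L_\eta(z+\alpha d)-\mathcal L_\eta(z)\le\alpha D+\frac{\alpha^2}2Q+C\alpha^2\|d\|^3,$$

where $Q=d^T\nabla^2\mathcal L\,d+(\nabla^2\mathcal L\,d)^T\Lambda(\nabla^2\mathcal L\,d)$.

Put $w=r-\tau Ed$, so that $\nabla^2\mathcal L\,d=w-F$ and $D=F^Td+F^T\Lambda(w-F)$. Then

$$Q+D=w^Td-F^T\Lambda w+w^T\Lambda w .$$

By Lemma 5, the terms involving $r$ total at most $C\theta\|F\|^2/\xi\le C\theta^{7/8}\|F\|^2$. Let $d_x$ be the primal part of $d$. By (2.5), the other terms satisfy

$$-\tau\|d_x\|^2+\eta_2\tau g^Td_x+\eta_2\tau^2\|d_x\|^2\le-\frac\tau2\|d_x\|^2+\eta_2\tau g^Td_x\le\frac{\eta_2^2\tau}2\|g\|^2\le\Big(\frac12-\beta\Big)|D|.$$

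Using $\|d\|^3\le(\|d\|/\xi)W$ and Lemma 6, we obtain

$$\mathcal L_\eta(z+\alpha d)-\mathcal L_\eta(z)\le-\alpha|D|+\alpha^2|D|\Big(\frac34-\frac\beta2+C\theta^{7/8}+\frac{C\|d\|}\xi\Big). \tag{B.4}$$

The last factor is bounded, so $\alpha_k\ge1/C$. Each iteration thus lowers the current merit function by at least $W_k/C$. The iterations split into at most $C$ runs with constant $\eta$, and $|\mathcal L_\eta|\le C$ on $\mathcal Z$. Hence $\sum_kW_k\le C$.

Now let $\|d\|\le\gamma_0\xi$. Then $\theta\le\|F\|\le C\|d\|\le C\gamma_0$. Since $\frac34-\frac\beta2<1-\beta$, (B.4) gives $\alpha_k=1$ when $\gamma_0$ is small. Moreover,

$$\|F(z+d)\|\le\theta\|F\|+\tau\|d\|+\Upsilon\|d\|^2/2,$$

and $\|d\|^2\le\gamma_0\xi\cdot C\|F\|/\xi=C\gamma_0\|F\|$. Decreasing $\gamma_0$ if necessary gives (A.1). ∎

### B.4. Proof of Lemma 8

For $a=\Gamma s$ with $s$ standard Gaussian,

$$\mathbb E\frac{(a^Te)^2}{\|a\|^2}\ge\frac{\|\Gamma e\|^2}{N\|\Gamma\|^2}\ge\frac{\|e\|^2}{N\kappa^2}.$$

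Hence $\mathbb E\|e_j\|^2\le\exp(-j/(N\kappa^2))\|e_0\|^2$. For even $j$, Markov's inequality gives

$$\mathbb P(J>j)\le1\wedge\kappa^2\theta^{-2}\exp\big(-j/(N\kappa^2)\big).$$

Summing yields $\mathbb EJ\le2+N\kappa^2(1+2\log(\kappa/\theta))$, which implies the claim. ∎

### B.5. Proof of Lemma 9

Here and in B.6, $O(1)$ denotes an absolute constant. We first show that two steps from any unit vector $e$ give

$$\mathbb P(e_2\in\mathcal B)\le K^{O(1)}h^{1/80}. \tag{B.5}$$

We may assume $0<h<1$. Let $\mathcal V$ be a two-dimensional subspace containing $e$ and the direction in which $\mathcal B$ is thin. The superscripts $\parallel$ and $\perp$ denote components in $\mathcal V$ and $\mathcal V^\perp$. Write

$$e_2=e-\chi_1a_1-\chi_2a_2,\qquad\chi_1=\frac{a_1^Te}{\|a_1\|^2},\qquad\chi_2=\frac{a_2^T(e-\chi_1a_1)}{\|a_2\|^2}.$$

For fixed $a_1^\perp,a_2^\perp$, consider the rational map

$$\Psi:(a_1^\parallel,a_2^\parallel)\mapsto(\chi_1,\chi_2,e_2^\parallel)$$

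between four-dimensional spaces.

*The Jacobian of $\Psi$.* Let dots denote variations, with $\dot a_i\in\mathcal V$, and put $y=\chi_1\dot a_1+\chi_2\dot a_2$. Differentiating $\chi_1\|a_1\|^2=a_1^Te$ and $a_2^Te_2=0$ gives

$$\|a_1\|^2\dot\chi_1=(e-2\chi_1a_1)^T\dot a_1,\qquad\|a_2\|^2\dot\chi_2=e_2^T\dot a_2-a_2^Ty-(a_1^Ta_2)\dot\chi_1 .$$

Also $\dot e_2^\parallel=-y-\dot\chi_1a_1^\parallel-\dot\chi_2a_2^\parallel$. By row operations, the Jacobian determinant is, up to sign,

$$\mathcal J=\frac{\chi_1\chi_2\det\big[(e-2\chi_1a_1)^\parallel,\ e_2^\parallel\big]}{\|a_1\|^2\|a_2\|^2}.$$

This is homogeneous of degree $-3$ in each $a_i$, and $P=\|a_1\|^{10}\|a_2\|^6\mathcal J$ is a polynomial of degree $10$.

Choose orthonormal coordinates in $\mathcal V$ with $e=(1,0)$. At the vectors $a_1=(1,1)/\sqrt2$ and $a_2=(0,1)$ of $\mathcal V$, we have $|P|=1/(4\sqrt2)$. So the maximum of $|P(\Gamma\hat s_1,\Gamma\hat s_2)|$ over unit vectors is at least $K^{-10}/6$.

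Write $a_i=\Gamma s_i$ and $\hat s_i=s_i/\|s_i\|$, and let $t\in(0,1)$. Then

$$|\mathcal J|\ge\frac{|P(\Gamma\hat s_1,\Gamma\hat s_2)|}{K^{16}\|s_1\|^3\|s_2\|^3},\qquad\mathbb P(\|s_i\|>t^{-1/12})\le Nt^{1/6}.$$

By (B.1), $\mathbb P(|\mathcal J|<t)\le K^{O(1)}t^{1/20}$. Also $\mathbb P(\|a_i\|<t)\le Kt$.

*Change of variables.* Condition on $a_1^\perp,a_2^\perp$. Each $a_i^\parallel$ is then Gaussian with covariance at least $K^{-2}I$, so their joint density is at most $K^4$. Consider the event

$$\{e_2\in\mathcal B,\ |\mathcal J|\ge t,\ \|a_1\|\wedge\|a_2\|\ge t\}.$$

On it, $|\chi_i|\le1/t$ and $\|e_2^\parallel\|\le1$. Fixing $\chi_1,\chi_2$ fixes $e_2^\perp$, and thinness then confines $e_2^\parallel$ to a set of area at most $2h$. The image of the event under $\Psi$ therefore has volume at most $8h/t^2$.

After clearing denominators, the regular preimages of a point are nondegenerate solutions of four polynomial equations of bounded degree. By Bézout's theorem there are $O(1)$ of them. The area formula now bounds the probability of the event by $K^{O(1)}h/t^3$. Taking $t=h^{1/4}$ proves (B.5).

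*The stopping time.* If $j$ is even and $J>j$, then $\|e_j\|\ge\theta\|b\|/K$. Apply (B.5) conditionally on the first $j$ steps, after rescaling by $\|e_j\|$:

$$\mathbb P(J>j,\ e_{j+2}\in\mathcal B)\le\mathbb P(J>j)\,K^{O(1)}\big(h/(\theta\|b\|)\big)^{1/80}.$$

Sum over even $j$ and use Lemma 8. This proves the claim when $h\le\theta\|b\|$. Otherwise the claimed bound exceeds one. ∎

### B.6. Proof of Lemma 10

We may assume $\rho\le K^{-p'}$ for any fixed absolute $p'$. Otherwise the claimed bound exceeds one once $p$ is large.

We have $\|e_0'-e_0\|\le K^{O(1)}\rho\|e_0\|$. Hence $e_0'=\varsigma Re_0$ for a scalar $\varsigma>0$ and a plane rotation $R$ with

$$|\varsigma-1|+\|R-I\|\le K^{O(1)}\rho .$$

The vectors $a_j$ and $R^Ta_j'$ are centered Gaussians with covariances $\Gamma^2$ and $R^T\Gamma'^2R$. By Pinsker's inequality and the formula for Gaussian relative entropy, their total variation distance is at most $K^{O(1)}\rho$. Couple them maximally, independently over $j$. They then agree for all $j\le J$, except with probability $K^{O(1)}\rho\,\mathbb EJ$.

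While they agree, $e_j'=\varsigma Re_j$. The squared normalized residuals

$$X_j=\frac{\|\Gamma e_j\|^2}{\theta^2\|b\|^2},\qquad X_j'=\frac{\|\Gamma'e_j'\|^2}{\theta'^2\|b'\|^2}$$

then satisfy $|X_j'-X_j|\le K^{O(1)}\rho X_j$. The two solvers therefore stop together unless $|X_j-1|\le t$ for some $1\le j\le J$, where $t=K^{O(1)}\rho$.

Condition on the first $j-1$ steps. With $a=\Gamma s$, consider the homogeneous quartic

$$P(s)=\frac{\big\|\Gamma\big(\|a\|^2e_{j-1}-(a^Te_{j-1})a\big)\big\|^2}{\theta^2\|b\|^2}-\|a\|^4 .$$

It equals $\|a\|^4(X_j-1)$ when $a_j$ is parallel to $a$. Choose a unit $s$ for which $e_{j-1}$ is a multiple of $a$. There $|P(s)|=\|a\|^4\ge K^{-4}$. By (B.1), the conditional probability that $|X_j-1|\le t$ is at most $8N(K^8t)^{1/4}$.

Summing over $j\le J$ bounds the total failure probability by $K^{O(1)}\rho^{1/4}\,\mathbb EJ$. Outside the failure event,

$$\|e-e'\|\le\|\varsigma R-I\|\,\|e_J\|\le K^{O(1)}\rho\theta\|b\| .$$

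Lemma 8 completes the proof. The construction is measurable in the two systems, so it can be used at successive steps of a Markov chain. ∎

### B.7. Proof of Lemma 11

On $\mathcal Z$, the first constraint satisfies $\|\nabla c_1\|\ge1/\Upsilon$. If $\|F_{k+1}\|\le t$, then $z_{k+1}$ lies in one of the $n$ sets

$$\mathcal S_i=\big\{z\in\mathcal Z:\ \|z-z_k\|\le C,\ |c_1(x)|\le t,\ |\partial_ic_1(x)|\ge1/(\Upsilon\sqrt N)\big\}.$$

Take a line in the $i$-th coordinate direction. Cover its part within distance $C$ of $z_k$ by $C\sqrt N$ intervals of length $1/(2\Upsilon^2\sqrt N)$. On an interval that meets $\mathcal S_i$, the function $c_1$ is monotone with slope at least $1/(2\Upsilon\sqrt N)$ in absolute value. Hence $\mathcal S_i$ is $CNt$-thin.

Put $\theta=\delta_{\min}\wedge(\|F_k\|/N)^q$. By Lemma 5, $(\Gamma_k,F_k,\theta)$ is a $K$-system with $K=CN/\|F_k\|$. Let $J$ be its stopping index. Whatever updates (2.6) occur, $z_{k+1}=z_k+\alpha_k(\Delta z_k+e_j)$ for some even $j\in[2,J]$.

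By Lemma 7, $\alpha_k$ takes one of at most $C$ values, each at least $1/C$. For each such value $\alpha$ and each $i$, the set $(\mathcal S_i-z_k)/\alpha-\Delta z_k$ is $CNt$-thin. Apply Lemma 9 to these sets and add the bounds. ∎

### B.8. Proof of Lemma 12

We may assume $\|F_k\|\le\omega$. Put

$$\mu=-\sigma_k,\qquad\gamma=\gamma_1/M,\qquad\zeta=\omega/N,$$

and let $\mathcal U$ be the closed ball of radius $\gamma\mu$ about $z_k$. We choose $\gamma_1$ small, then $\omega_0$ small, then $C_1$ large. The constants $C$ do not depend on these choices. In particular, we can arrange that $\gamma\mu\le1/\Upsilon$, that $-2\mu\le\sigma\le-\mu/2$ on $\mathcal U$, and that $\gamma\ge\zeta^2$.

**Step 1: the exact iteration is almost linear.** For $z\in\mathcal U$ define

$$\Gamma(z)=\nabla^2\mathcal L(z)-2\sigma(z)E,\qquad\Delta(z)=-\Gamma(z)^{-1}F(z),\qquad\Phi(z)=z+\Delta(z).$$

By Lemma 5, $\Gamma(\cdot)$ is $C$-Lipschitz and $\|\Gamma(z)^{-1}\|\le C/\mu$. The matrix

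$$A(z)=I-\Gamma(z)^{-1}\nabla^2\mathcal L(z)=-2\sigma(z)\Gamma(z)^{-1}E$$

therefore satisfies $\|A(z)\|\le C$ and $\|A(z)-A\|\le C\gamma$, where $A=A(z_k)$.

Taylor's theorem gives $\|F(z)-F_k-\nabla^2\mathcal L(z)(z-z_k)\|\le C\gamma^2\mu^2$, and $\|F_k\|\le\gamma\mu^2$ by hypothesis. It follows that

$$\|\Delta(z)\|\le C\gamma\mu\qquad\text{on }\mathcal U. \tag{B.6}$$

For $z,z'\in\mathcal U$ we have

$$\Delta(z')-\Delta(z)=-\Gamma(z)^{-1}\big[F(z')-F(z)+(\Gamma(z')-\Gamma(z))\Delta(z')\big],$$

and consequently

$$\|\Phi(z')-\Phi(z)-A(z'-z)\|\le C\gamma\|z'-z\|. \tag{B.7}$$

By (B.2), $A$ maps $(x,\lambda)$ to $(Xx,Yx)$, where $\|Y\|\le C$ and

$$X=2\mu Z_k(Z_k^TH_kZ_k+2\mu I)^{-1}Z_k^T .$$

The matrix $X$ is positive semidefinite with largest eigenvalue $2$. Let $\ell$ be a corresponding unit eigenvector and put $v=(\ell,Y\ell/2)$. Then $Av=2v$, $\|v\|\le C$, and $\|A^i\|\le C2^i$ for all $i\ge0$.

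**Step 2: the errors are Lipschitz with high probability.** For $z\in\mathcal U$ let $\theta(z)=((\|F(z)\|\wedge\omega)/N)^q\le\zeta^q$. Let $e(z)$ be the final error of the system $(\Gamma(z),F(z),\theta(z))$, with $e(z)=0$ if $F(z)=0$. These are $K$-systems with $K=\zeta^{-2}$. We claim that any $z,z'\in\mathcal U$ admit a coupling with

$$\mathbb P\big(\|e(z)-e(z')\|>\gamma\|z-z'\|\big)\le\zeta^7. \tag{B.8}$$

Assume $\|F(z)\|\ge\|F(z')\|$, and write $F=F(z)$ and $\theta=\theta(z)$. If $\|z-z'\|\ge\sqrt\theta\|F\|$, then under any coupling

$$\|e(z)-e(z')\|\le2K\theta\|F\|\le2K\sqrt\theta\,\|z-z'\|\le\gamma\|z-z'\|.$$

Otherwise Lemma 10 applies with $\rho=C\|z-z'\|/\|F\|\le C\sqrt\theta\le\theta^{1/4}$. It gives

$$\|e(z)-e(z')\|\le CK^p\theta\|z-z'\|\le\gamma\|z-z'\|,$$

except with probability at most

$$K^p\log(2/\theta)\,\theta^{1/(4p)}\le C\zeta^{q/(8p)-2p}\le\zeta^7 .$$

The last inequality uses $q\ge16p(p+4)$. This proves (B.8).

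**Step 3: an auxiliary chain.** Let $\pi$ be the projection onto $\mathcal U$. Define a Markov chain on $\mathbb R^N$ by

$$\hat z_{i+1}=\Phi(\pi\hat z_i)+A(\hat z_i-\pi\hat z_i)+e(\pi\hat z_i),$$

with fresh sketches at each step. Start it at $z_k$ and drive it by the sketches of the algorithm.

Suppose the conclusion of the lemma fails, so that $z_j\in\mathcal U$ and $\|F_j\|\le\omega$ for all $j\in[k,k+M]$. We show by induction that $z_j=\hat z_{j-k}$ and $\|F_j\|\le\mu^2/4$ for these $j$. Both hold at $j=k$.

If they hold at $j<k+M$, then $\xi_j=|\sigma_j|$, so $\Gamma_j=\Gamma(z_j)$. For small $\omega_0$ we have $\theta(z_j)\le\delta_{\min}$. Hence $\theta_j=\theta(z_j)$, and updates (2.6) do not alter the direction. By (B.6),

$$\|d_j\|\le2\|\Delta(z_j)\|\le C\gamma\mu\le\gamma_0\xi_j .$$

Now (A.1) gives $\alpha_j=1$ and $\|F_{j+1}\|\le\mu^2/16+C\gamma\mu^2\le\mu^2/4$, completing the induction.

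Let $y(z)=\ell^T(x-x_k)$. Since $|y|\le1$ on $\mathcal U$, it suffices to prove $\mathbb P_k(|y(\hat z_M)|\le1)\le\zeta^4$.

**Step 4: the trapped points form a thin set.** For the chain started at an arbitrary $z$, let

$$P_0(z)=\mathbb P(|y(\hat z_{M-1})|\le1),\qquad P_+(z)=\mathbb P(y(\hat z_{M-1})>1).$$

Start two chains at $z$ and $z+tv$, with $t>0$, and couple each step by (B.8). Since $M\le1/\zeta$, all $M-1$ couplings succeed except with probability $\zeta^6$. The projection $\pi$ is nonexpansive. So on success, (B.7) shows that the differences $w_i$ between the chains satisfy

$$w_0=tv,\qquad\|w_{i+1}-Aw_i\|\le C\gamma\|w_i\| .$$

We claim that $\|w_i-2^itv\|\le2^{i-1}t$ for $i<M$. If this holds at all indices below $i$, then

$$\|w_i-2^itv\|\le\sum_{l<i}C2^{i-1-l}\gamma\|w_l\|\le C\gamma M2^it=C\gamma_12^it\le2^{i-1}t,$$

which proves the claim by induction.

After $M-1$ steps, the value of $y$ on the second chain thus exceeds that on the first by at least $2^{M-2}t$. For $t\ge t_0:=2^{4-M}$ this gap is at least $4$, so

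$$P_+(z+tv)\ge P_+(z)+P_0(z)-\zeta^6. \tag{B.9}$$

Let $\mathcal B=\{z:P_0(z)\ge2\zeta^6\}$. On a line $\{z+tv:t\in\mathbb R\}$, take points of $\mathcal B$ whose parameters are at least $t_0$ apart. By (B.9), $P_+$ increases by at least $\zeta^6$ from each point to the next, so there are at most $1+\zeta^{-6}$ of them. Intervals of radius $t_0$ around a maximal such family cover the part of $\mathcal B$ on the line. Hence $\mathcal B$ is $h$-thin with $h=C2^{-M}\zeta^{-6}$.

**Step 5: the first error misses this set.** We have $\hat z_1=\Phi(z_k)+e(z_k)$ and $\theta(z_k)=(\|F_k\|/N)^q$. Lemma 9 and the lower bound on $M$ give, for large $C_1$,

$$\mathbb P_k(\hat z_1\in\mathcal B)\le\zeta^{-2p}\log\frac2{\theta(z_k)}\Big(\frac{C2^{-M}N^q}{\zeta^6\|F_k\|^{q+1}}\Big)^{1/p}\le\zeta^6 .$$

By the Markov property, $\mathbb P_k(|y(\hat z_M)|\le1)\le3\zeta^6\le\zeta^4$. ∎

### B.9. Proof of Theorem 1

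By Lemmas 6–8, every iteration terminates almost surely. Letting $t\to0$ in Lemma 11 shows that almost surely $F_k\ne0$ for all $k$.

**Part (a).** Lemma 7 gives $\sum_k\|F_k\|^2\le C$, so $F_k\to0$.

Apply Lemma 12 with $\omega=2\|F_k\|$ and $M=\lceil C_1\log(N/(\omega\|F_k\|))\rceil$ at every $k$ where its hypotheses hold. The failure probabilities sum to at most $\sum_k\mathbb E(2\|F_k\|)^4<\infty$. By the Borel–Cantelli lemma, almost surely only finitely many applications fail. Fix such an outcome, and suppose that $\sigma_k\le-2\mu$ infinitely often for some $\mu>0$.

Consider any sufficiently large $k$ with $\sigma_k\le-\mu$. Since $F_k\to0$, the hypotheses and the conclusion of Lemma 12 hold at $k$. Let $j$ be the first index satisfying one of its two alternatives. All indices $i\in[k,j)$ have $\|F_i\|\le2\|F_k\|$, so Lemma 5 gives

$$\|z_j-z_k\|\le CM\|F_k\|^{1/2}\le\|F_k\|^{1/3}<\gamma_1\mu/M .$$

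The first alternative must therefore hold. Thus

$$\|F_j\|>2\|F_k\|,\qquad\sigma_j\le\sigma_k+C\|F_k\|^{1/3}.$$

Start at a large $k$ with $\sigma_k\le-2\mu$ and repeat this construction. The residual at least doubles each time. After any number of repetitions, the total increase in $\sigma$ is therefore at most $C\sup_{i\ge k}\|F_i\|^{1/3}$, which is less than $\mu$. The construction never stops, so the residuals are unbounded. This contradicts $F_k\to0$.

**Part (b).** Call an index $k$ *visible* if $\|F_k\|\ge(\epsilon/N)^2$. Call it a *start* if $\|F_k\|\ge\epsilon_1:=(\epsilon/N)^{C_2}$. By Lemma 11, we can choose $C_2\ge2$ so that a visible index is followed by a start, except with conditional probability $\epsilon^3/N^4$. The index $0$ is a start. Set

$$\omega=\epsilon^{3/4},\qquad M=\Big\lceil C_1\log\frac N{\omega\epsilon_1}\Big\rceil\le C\log\frac N\epsilon,\qquad\bar k=\lceil C_3\epsilon^{-3/2}M^4\rceil,$$

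where $C_3$ is chosen below. For small $\epsilon_0$ we have $\omega\le\omega_0$ and $M\le N/\omega$.

Outside an event of probability at most $2(\bar k+1)\epsilon^3/N^4\le\epsilon$, the following hold for all $k\le\bar k$:

- If $k$ is visible, then $k+1$ is a start.
- If the hypotheses of Lemma 12 hold at $k$, so does its conclusion.

Assume these two properties, and suppose that $T_\epsilon>\bar k$. Then $\xi_k>\sqrt\epsilon$ for all $k\le\bar k$. We claim that each start $k\le\bar k-CM$ is followed by a start $k'\in(k,k+CM]$ with

$$\sum_{i=k}^{k'-1}W_i\ge\frac{\epsilon^{3/2}}{CM^3}. \tag{B.10}$$

Call $i$ a *saddle index* if $\sigma_i<0$ and $\|F_i\|\le\gamma_1\sigma_i^2/M$.

*Other indices.* Let $i\le\bar k$ not be a saddle index. Either $\|F_i\|>\epsilon$, or $\sigma_i<-\sqrt\epsilon$ and $\|F_i\|>\gamma_1\epsilon/M$. In both cases $i$ is visible, so $i+1$ is a start. We show that

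$$\|F_{i+1}\|\le\tfrac12\|F_i\|\qquad\text{or}\qquad W_i\ge\epsilon^{3/2}/(CM^2). \tag{B.11}$$

If $\|d_i\|>\gamma_0\xi_i$, then $W_i\ge\gamma_0^2\epsilon^{3/2}$. Otherwise, suppose the residual is not halved. Then (A.1) gives $\tau_i\|d_i\|\ge\|F_i\|/4$. In particular $\tau_i>0$, so $\xi_i=(-\sigma_i)\vee\|F_i\|^{1/2}$ and $\|F_i\|\ge\gamma_1\xi_i^2/M$. Since $\tau_i\le2\xi_i$,

$$W_i\ge\frac{\|F_i\|^2}{64\xi_i}\ge\frac{\xi_i^3}{CM^2}.$$

This proves (B.11).

The residual can be halved at no more than $CM$ consecutive visible indices. So within $CM$ steps of $k$, either (B.10) is achieved or we reach a start $i$ that is a saddle index.

*Saddle indices.* At such an $i$ we have $-\sigma_i=\xi_i>\sqrt\epsilon\ge\omega$, so Lemma 12 supplies an index $j\in[i,i+M]$. If $\|F_j\|>\omega$, then $j$ is visible and $W_j\ge\epsilon^{3/2}$, and we take $k'=j+1$.

Otherwise $\sum_{l=i}^{j-1}\|d_l\|>\gamma_1\sqrt\epsilon/M$. By Lemma 5, the indices that are not visible contribute at most $CM\epsilon/N$ to this sum. For small $\epsilon_0$, this is at most $\gamma_1\sqrt\epsilon/(2M)$. The Cauchy–Schwarz inequality gives

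$$\sum_{l\in[i,j)\text{ visible}}W_l\ge\frac{\sqrt\epsilon}{M}\Big(\frac{\gamma_1\sqrt\epsilon}{2M}\Big)^2 .$$

Take $k'$ to be the successor of the last visible index in $[i,j)$. This proves (B.10).

Applying (B.10) repeatedly from $k=0$ yields

$$\sum_kW_k\ge\Big(\frac{\bar k}{CM}-1\Big)\frac{\epsilon^{3/2}}{CM^3}.$$

For large $C_3$ this contradicts Lemma 7. Hence $T_\epsilon\le\bar k$. ∎

### B.10. Proof of Theorem 2 and Corollary 3

By Lemma 7, $F(z^\star)=0$. Let $z_k$ be sufficiently close to $z^\star$. Then $\sigma_k\ge\sigma(z^\star)/2\ge\|F_k\|^{1/2}$, so $\tau_k=0$ and $\xi_k=\sigma_k$. Also $\|d_k\|\le C\|F_k\|/\xi_k\le\gamma_0\xi_k$, so $\alpha_k=1$. Therefore

$$z_{k+1}-z^\star=\Gamma_k^{-1}\big(\nabla^2\mathcal L_k(z_k-z^\star)-F_k+r_k\big).$$

Taylor's theorem and $\|r_k\|\le\|F_k\|^2$ bound the term in parentheses by $C\|z_k-z^\star\|^2$. Lemma 5 then gives the stated estimate. Once an iterate enters a small enough ball about $z^\star$, all later iterates stay in it and converge to $z^\star$. This proves Theorem 2.

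In Corollary 3, compactness gives a limit point $z^\star$. By Theorem 1(a), almost surely $F(z^\star)=0$ and $\sigma(z^\star)\ge0$, hence $\sigma(z^\star)>0$. This is the second-order sufficient condition, and Theorem 2 applies. ∎

### B.11. Proof of Proposition 4

In this proof, numerical subscripts denote coordinates. We have

$$F=\big(4\epsilon\cos(4\epsilon x_1),\ -\sin x_2,\ \lambda,\ x_3\big).$$

Let $\varrho=2^{1-q}\le1/8$ and $\mathcal Z=\{|x_3|\le\varrho,\ |\lambda|\le7\varrho\}$. At an iterate $z\in\mathcal Z$ we have $\|F\|\le2$, $\tau\le3$ and $\|r\|\le\varrho$. The last two rows of $\Gamma d+F=r$ read

$$\lambda+d_4=r_3-\tau d_3,\qquad x_3+d_3=r_4 .$$

Thus $|d_3|\le2\varrho$ and $z+d\in\mathcal Z$. Since $\mathcal Z$ is convex, it contains all iterates. Assumption 1 follows with an absolute constant $\Upsilon$.

Suppose $x_2=x_3=\lambda=0$. Then $\sigma=-1$, $\xi=1$ and $\tau=2$. The first coordinate decouples in $\Gamma$, with $\Gamma_{11}\ge1$, and only the first entry of $F$ can be nonzero. The exact direction therefore lies on the first axis and has length at most $4\epsilon$. Kaczmarz returns the same direction, because row 1 solves the system and the other rows leave the direction unchanged.

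By induction, the iterates stay on the first axis and $\sigma_k=-1$ for all $k$. The phase $4\epsilon x_1$ changes by at most $16\epsilon^2$ per iteration. For $k\le1/(16\epsilon^2)$, it follows that $\|F_k\|\ge4\epsilon\cos1>\epsilon$. ∎

## Appendix C. Algorithm

**Algorithm 1: Sketched line-search SQP with a curvature-scaled shift**

**Input:** $z_0$; $\eta_{1,0},\eta_{2,0}>0$; $\delta_0\in(0,1)$; $\beta\in(0,1/2)$; $\nu>1$; $q\ge4$.

For $k=0,1,2,\dots$:

1. Evaluate $F_k$. If $F_k=0$, stop, and regard all later iterates as equal to $z_k$.
2. Form $\Gamma_k$ by (2.1) and (2.2), and set $d_k=0$.
3. While (2.4) fails, apply two steps of (2.3) to $d_k$.
4. If (2.5) fails, apply (2.6) and return to step 3.
5. Find $\alpha_k$ by (2.7), and set $z_{k+1}=z_k+\alpha_kd_k$.
6. Set $(\eta_{1,k+1},\eta_{2,k+1},\delta_{k+1})=(\eta_{1,k},\eta_{2,k},\delta_k)$.
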